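\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Sample Size Threshold for Learning Multidirected Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn the multidirected edges of a linear non-Gaussian structural equation model once the direct effects have been removed. Liu, Robeva and Wang~\cite{LRW} find these edges by testing cumulants, and they ask for the exact sample size and the right test levels. Suppose that edges have at most $k$ vertices, that each of the $p$ vertices lies in at most $\Delta=p^{\alpha+o(1)}$ edges and each pair in at most $\Delta/\log p$, and that the relevant cumulants have size at least $\delta$. We prove that worst-case recovery has a sharp threshold at an explicit constant times $\Delta^k\log p/\delta^2$. Thresholding the sample cumulants succeeds above it, and every method fails below it. We also give a pair of graphs, with unit coefficients and identically distributed errors, that cannot be told apart with fewer than $2^{(1/2-o(1))p^2}$ samples.
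\end{abstract}

\noindent{\small Keywords: graphical models, hidden variables, high-order cumulants, minimax lower bounds, combinatorial trades. MSC2020: 62H22, 62C20, 05C65.}

\section{Introduction}

A multidirected edge in a mixed graph records that several observed variables share one hidden cause. It says more than the bidirected edges between those variables do. For instance, the two families of $3$-directed edges
\begin{equation}\label{eq:oct}
\{135,\ 146,\ 236,\ 245\}\qquad\text{and}\qquad\{136,\ 145,\ 235,\ 246\}
\end{equation}
confound the same twelve pairs, although they have no edge in common. We study how much data this extra information costs.

For linear non-Gaussian models on bow-free acyclic graphs, the BANG procedure of Wang and Drton~\cite{WD} recovers the directed edges, the direct effects and the bidirected edges. The MBANG procedure of Liu, Robeva and Wang~\cite{LRW} adds a second stage, their Algorithm~2. After subtracting the direct effects, it merges bidirected edges whenever the joint cumulant of the residuals is nonzero, which is justified by the multi-trek rule~\cite{RS}. They prove that sufficiently accurate moments give the correct graph, and leave open the exact number of samples and the test levels for each stage. Later cumulant methods allow bows~\cite{SRD,CH}, and sample size lower bounds are known for directed structure with feedback~\cite{OHP}. We know of no lower bound for multidirected edges.

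The closest lower bounds concern the estimation of continuous parameters. Anderson et al.~\cite{ABGRV}, using Poisson sources and Gaussian noise, and Xiao et al.~\cite{Xiao} show that overcomplete independent component analysis is hard when many mixing directions crowd into a fixed dimension. At high noise, the first informative moment is known to govern the sample size~\cite{BBK,BBE}, for a fixed parameter space and up to model-dependent constants. In our problem the dimension grows, the target is a zero pattern, and we seek the constant as well.

We answer the question of~\cite{LRW} for the second stage. A cumulant test looks at only $k$ variables at a time and ignores the linear structure of the confounding, so one might expect a better method to exist. We show that in the worst case no method saves even a constant factor (Theorem~\ref{thm:main}). For example, if edges have at most three vertices, their number is unrestricted, and the relevant cumulants are at least $\delta$, then
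\[
(3+o(1))\,p^6\log p/\delta^2
\]
samples are necessary and sufficient, whereas $O(p^4\log p/\delta^2)$ suffice for the bidirected edges. When edges may be large, the sample size is superpolynomial even in the number of hidden variables (Theorem~\ref{thm:example}).

Several ingredients are borrowed. Pairs such as~\eqref{eq:oct} are the trades of design theory~\cite{GJ}. The form of our constant is familiar from variable selection in Gaussian noise~\cite{BNST}, and comparing the truth with its single-coordinate changes is standard in exact recovery~\cite{ABH}. Two further steps make the bound sharp. We construct graphs in which any one of many edges can be inserted or deleted, with tiny changes to the other hidden variables cancelling its effect on all $(k-1)$-dimensional marginals. We then show that the likelihood ratio of such a change is, to first order, the very statistic that MBANG tests.

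Section~\ref{sec:2} defines the models and collects the inequalities we use. Section~\ref{sec:3} proves the threshold, Section~\ref{sec:4} gives the explicit example, and Section~\ref{sec:5} discusses what remains open.

\section{Background}\label{sec:2}

\subsection{Linear models with multidirected edges}

Let $G=(V,\mathcal D,\cH)$ be an acyclic mixed graph on $V=\{1,\dots,p\}$. Its multidirected edges $h\in\cH$, simply called \emph{edges} below, are subsets of $V$ with at least two elements. Since MBANG reports maximal sets, we assume that no edge contains another. A \emph{face} is a subset of an edge with at least two elements. The \emph{degree} of a vertex, or of a pair of vertices, is the number of edges containing it.

In the canonical linear model~\cite{Hoyer}, the observed vector satisfies $Y=BY+X$, where $B$ holds the direct effects and
\begin{equation}\label{eq:model}
X=\eta+\sum_{h\in\cH}\lambda_hL_h .
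\end{equation}
Here $\lambda_h\in\R^p$ has support $h$, and the \emph{sources} $\eta_1,\dots,\eta_p$ and $L_h$ are independent with mean zero. The second stage of MBANG has to recover $\cH$ from $n$ independent copies of $X$. A lower bound for this task also applies to learning $G$ from $Y$, by taking $B=0$.

\subsection{Cumulants and the model class}

For $T\subseteq V$ with $|T|\ge2$, the joint cumulant of $(X_j)_{j\in T}$ is
\begin{equation}\label{eq:cum}
C_T=\sum_{\{A_1,\dots,A_l\}}(-1)^{l-1}(l-1)!\prod_{i=1}^l\E\prod_{j\in A_i}X_j ,
\end{equation}
summed over the partitions of $T$ into parts of size at least two. Replacing expectations by sample means defines $\widehat C_T$. By multilinearity,
\[
C_T=\sum_{h\supseteq T}\operatorname{cum}_{|T|}(L_h)\prod_{j\in T}\lambda_{h,j},
\]
so $C_T=0$ unless $T$ is a face. The guarantee in~\cite{LRW} depends on the smallest nonzero cumulant, and we make this margin a parameter.

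\begin{definition}\label{def:class}
The class $\cP(p,k,\Delta,\delta)$ consists of the models~\eqref{eq:model} in which
\begin{enumerate}
\item[(i)] edges have at most $k$ vertices, and vertices have degree at most $\Delta$;
\item[(ii)] $|\lambda_{h,j}|\le1$, and every source $\xi$ has $\E\xi^2\le1$ and $\E e^{|\xi|/3}\le2$;
\item[(iii)] $|C_T|\ge\delta$ for every face $T$.
\end{enumerate}
The subclass $\cP_0(p,k,\Delta,\delta)$ also requires all pair degrees to be at most $\Delta/\log p$.
\end{definition}

Until Section~\ref{sec:4} we fix $k\ge3$, $\delta\in(0,1)$ and $\alpha\in(0,k-1]$, and let $p\to\infty$ with
\[
\Delta=p^{\alpha+o(1)},\qquad \Delta\le\binom{p-1}{k-1},\qquad \eps=\frac1{\log p}.
\]
Implied constants may depend on the fixed parameters, and all estimates are uniform over models and vertex sets. A pair lies in $O(p^{k-2})$ edges, so $\cP_0=\cP$ for large $p$ when $\alpha>k-2$.

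\subsection{Inequalities}

Besides the Chernoff and Bernstein inequalities, we use four known facts.
\begin{enumerate}
\item[(I1)] If $q\ge2$ and $\E[Z'\mid Z]=0$, then $\|Z+Z'\|_q^2\le\|Z\|_q^2+(q-1)\|Z'\|_q^2$ \cite{Rio}.
\item[(I2)] Let $N$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\ell$, with $\E N=\pi I$ for some $\pi>0$. Then $N\succeq(\pi/2)I$ with probability at least $1-de^{-\pi/(8\ell)}$ \cite{Tropp}.
\item[(I3)] If the members of a family of $r$-sets have at most $m$ distinct $(r-1)$-subsets in total, where $r\ge2$, then the family has at most $m^{r/(r-1)}$ members. This is the Loomis--Whitney inequality~\cite{LW} applied to increasing tuples.
\item[(I4)] Let $\Gamma\in\R^m$ be a centered Gaussian vector with $\E(\Gamma_i-\Gamma_j)^2\ge2s^2$ for $i\ne j$. Then $\E\max_i\Gamma_i\ge(1-o(1))s\sqrt{2\log m}$ as $m\to\infty$, and $\operatorname{Var}\max_i\Gamma_i\le\max_i\operatorname{Var}\Gamma_i$. These follow from the Sudakov--Fernique and Gaussian Poincar\'e inequalities~\cite{BLM}.
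\end{enumerate}

For $A\subseteq V$ put $M_A=\Delta^{-|A|/2}\prod_{j\in A}X_j$, with $M_\emptyset=1$.

\begin{lemma}\label{lem:mom}
Under (i) and (ii), $\|M_A\|_q\le(Cq|A|)^{3|A|/2}$ for $q\ge2$ and $A\neq\emptyset$, with $C$ absolute. If also the pair degrees are at most $\eps\Delta$, then for distinct sets $A,A'$ of size at most $k$,
\[
\E M_AM_{A'}=o(1),\qquad \E M_A^2=\prod_{j\in A}\frac{\operatorname{Var}X_j}{\Delta}+o(1)\le1+o(1).
\]
\end{lemma}

\begin{proof}
Every source has $L^q$ norm $O(q)$, and $X_j$ is a sum of at most $\Delta+1$ independent terms. So (I1) gives $\|X_j\|_q=O(q^{3/2}\sqrt\Delta)$, and H\"older's inequality gives the first claim.

A joint cumulant of $r\le2k$ coordinates of $X/\sqrt\Delta$, with repetitions allowed, is $O(\Delta^{1-r/2})$. The covariance of two distinct coordinates is at most $\eps$ in absolute value. Hence, when a moment is expanded in cumulants, every term is $o(1)$ except the one that pairs equal indices.
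\end{proof}

\section{Main Result}\label{sec:3}

Define
\[
a=1+\alpha,\qquad b=\min\Big\{k,\ 1+\frac{k-1}{k-2}\,\alpha\Big\},\qquad
n_*=2\big(\sqrt a+\sqrt b\big)^2\,\frac{\Delta^k\log p}{\delta^2}.
\]
There can be about $p^a$ edges, and we will see that about $p^b$ sets of size $k$ can survive all tests of lower order. The following procedure uses the cumulant tests of~\cite{LRW}, but visits the sets level by level as in~\cite{AS}.

\begin{algo}\label{alg}
The input is a sample of $X$ and thresholds $\theta_2,\dots,\theta_k$.
\begin{enumerate}
\item Accept all singletons.
\item For $r=2,\dots,k$, accept an $r$-set $T$ if all of its $(r-1)$-subsets were accepted and $|\widehat C_T|>\theta_r$.
\item Output the maximal accepted sets of size at least two.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Take $\theta_r=\delta/2$ for $r<k$ and $\theta_k=\delta\sqrt b/(\sqrt a+\sqrt b)$. If $n\ge(1+\gamma)n_*$, then Algorithm~\ref{alg} outputs $\cH$ with probability $1-o(1)$, uniformly over $\cP_0$. The same holds over $\cP$ if $n\ge C_kn_*$, where $C_k$ depends only on $k$.
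\item[(b)] If $n\le(1-\gamma)n_*$, then every estimator $\widehat\cH$ satisfies
\[
\inf_{\cP_0}\ \Pr(\widehat\cH=\cH)=o(1).
\]
This remains true if all edges are known to have exactly $k$ vertices and all nonzero coefficients $\lambda_{h,j}$ are known to equal $1$.
\end{enumerate}
\end{theorem}

At $n=n_*$, the threshold $\theta_k$ is about $\sqrt{2b\log p}$ worst-case standard errors, which corresponds to a nominal level $p^{-b+o(1)}$. For $\Delta=\binom{p-1}{k-1}$ the degree bound is automatic by the LYM inequality, and $a=b=k$. So when only the edge size is restricted, the threshold is
\[
n_*=8k\binom{p-1}{k-1}^{k}\frac{\log p}{\delta^2}.
\]

\subsection{Thresholding the cumulants}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $2\le|A|\le k$, let $m_A$ and $\widehat m_A$ be the mean and the sample mean of $M_A$. By Lemma~\ref{lem:mom}, $m_A=o(1)$, $\E M_A^2\le1+o(1)$, and every fixed moment of $M_A$ is bounded. Truncating $M_A$ at $\pm n^{1/4}$ changes its mean by $O(1/n)$, and changes the sample with probability $O(n^{-q})$ for every fixed $q$. Since $n\ge\Delta$, Bernstein's inequality gives, for each fixed $x>0$,
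\begin{equation}\label{eq:tail}
\Pr\Big(|\widehat m_A-m_A|>\sqrt{2x\log p/n}\Big)\le p^{-x+o(1)} .
\end{equation}
Taking $x=k+1$, we see that with probability $1-o(1)$ all these errors are $O(\sqrt{\log p/n})$. We work on this event. After normalization, each term of~\eqref{eq:cum} with $l\ge2$ is a product of at least two factors that are $o(1)$. Therefore
\begin{equation}\label{eq:lin}
\Delta^{-|T|/2}(\widehat C_T-C_T)=\widehat m_T-m_T+o\big(\sqrt{\log p/n}\big).
\end{equation}
For $|T|<k$ this gives $\widehat C_T-C_T=O(\Delta^{-1/2})$. So the accepted sets of sizes $2,\dots,k-1$ are exactly the faces of those sizes.

The $k$-sets tested last are then those whose $(k-1)$-subsets are all faces, which is a deterministic family. A vertex $j$ lies in at most $(k-1)\Delta$ faces of size $k-1$. Apply (I3) with $r=k-1$ to the tested sets containing $j$, with $j$ removed. It shows that there are $O(\Delta^{(k-1)/(k-2)})$ of them. Since there are also at most $p^k$ sets in all, at most $p^{b+o(1)}$ sets are tested. At most $p\Delta=p^{a+o(1)}$ of them are edges.

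A non-edge is accepted only if $|\widehat C_T-C_T|>\theta_k$, and an edge is rejected only if $|\widehat C_T-C_T|\ge\delta-\theta_k$. Our choices give
\[
\frac{\theta_k}{\Delta^{k/2}}\ge\sqrt{\frac{2(1+\gamma)b\log p}{n}},\qquad
\frac{\delta-\theta_k}{\Delta^{k/2}}\ge\sqrt{\frac{2(1+\gamma)a\log p}{n}} .
\]
By~\eqref{eq:tail} and~\eqref{eq:lin}, an error occurs on our event with probability at most $p^{-\gamma b+o(1)}+p^{-\gamma a+o(1)}=o(1)$.

Over $\cP$, both $m_A$ and $\E M_A^2$ are still bounded in terms of $k$. The same steps show that, with probability $1-o(1)$, we have $|\widehat C_T-C_T|=O_k\big((\Delta^{|T|}\log p/n)^{1/2}\big)$ for all $2\le|T|\le k$. This proves the second claim.
\end{proof}

With $|T|=2$, the last estimate shows that $O(\Delta^2\log p/\delta^2)$ samples suffice for the bidirected edges.

\subsection{Weighted models and trades}\label{sec:trades}

Let $\kappa\in(0,1)$. For $s\in[0,1]$, let $Z(s)$ be the sum of a centered Poisson variable of rate $\kappa s$ and an independent $N(0,(1-\kappa)s)$ variable. It has variance $s$, and all of its higher cumulants equal $\kappa s$. Since $\E e^{\pm Z(s)}\le e^{e-2}$, Jensen's inequality shows that it satisfies (ii).

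Let $\cK$ be the family of $k$-subsets of the vertex set, and let $\one_g$ be the indicator vector of a set $g$. We write $e_j$ and $e_g$ for standard basis vectors and $|\cdot|$ for the Euclidean norm. A \emph{weight} $t\in[0,1]^{\cK}$ defines a model~\eqref{eq:model} by
\[
\cH=\{g:t_g>0\},\qquad\lambda_g=\one_g,\qquad L_g\sim Z(t_g),\qquad\eta_j\sim Z(1).
\]
In sums involving $t_g$ we let $g$ range over singletons too, with weight $1$. The covariance matrix is then $\Sigma_t=\sum_gt_g\one_g\one_g^T$, and the cumulant generating function is
\begin{equation}\label{eq:cgf}
\Psi_t(y)=\frac{1-\kappa}{2}\,y^T\Sigma_ty+\kappa\sum_gt_g\big(e^{y\cdot\one_g}-1-y\cdot\one_g\big).
\end{equation}
Let $\varphi_\nu$ be the density of $N(0,\nu I)$. The density $f_t$ of $X$ is smooth and positive. Whenever $\nu I\preceq(1-\kappa)\Sigma_t$, it equals $\varphi_\nu*\mu$ for some probability measure $\mu$.

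Write $\tau_zf(x)=f(x-z)$, $D_j=\tau_{e_j}-1$ and $D_g=\prod_{j\in g}D_j$. Under the transform $f\mapsto\int e^{y\cdot x}f(x)\,dx$, the operators $\tau_z$ and $\partial_j$ become multiplication by $e^{y\cdot z}$ and $-y_j$. Multiplication by $x_j$ becomes $\partial/\partial y_j$.

\begin{definition}
A vector $c\in\R^{\cK}$ is a \emph{trade} if $\sum_{g\supseteq T}c_g=0$ for every set $T$ with $0\le|T|<k$.
\end{definition}

\begin{lemma}\label{lem:path}
Let $c$ be a trade such that $t$ and $t+c$ are weights, and write $f_r=f_{t+rc}$ for $r\in[0,1]$. The covariance matrix and all marginals on fewer than $k$ variables are independent of $r$. The score $S_r=\partial_rf_r/f_r$ equals $\kappa\sum_gc_gD_gf_r/f_r$, and for $q\ge2$,
\begin{equation}\label{eq:root}
q\,\big\|f_r^{1/q}-f_0^{1/q}\big\|_{L^q(dx)}\le\sup_{r'\in[0,1]}\|S_{r'}\|_{L^q(f_{r'})} .
\end{equation}
\end{lemma}

\begin{proof}
The covariance is constant because $k\ge3$. Expand $e^{y\cdot\one_g}=\sum_{T\subseteq g}\prod_{j\in T}(e^{y_j}-1)$ in~\eqref{eq:cgf}. The trade condition removes the linear term and all terms with $|T|<k$, so
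\[
\partial_r\Psi_{t+rc}(y)=\kappa\sum_gc_g\prod_{j\in g}(e^{y_j}-1).
\]
This vanishes if $y$ has fewer than $k$ nonzero entries, which proves the claim about marginals. It also gives the score by Fourier inversion, where the Gaussian factor justifies differentiating under the integral. Finally, $q\,\partial_rf_r^{1/q}=S_rf_r^{1/q}$, so~\eqref{eq:root} follows from Minkowski's inequality.
\end{proof}

We bound scores by moving operators onto the Gaussian factor. By an \emph{operator} we mean a polynomial in translations and partial derivatives. For an operator $Q$ put $\|Q\|_\nu=\|Q\varphi_\nu/\varphi_\nu\|_{L^2(\varphi_\nu)}$. Direct computation gives
\begin{equation}\label{eq:norms}
\|\tau_z\|_\nu^2=e^{|z|^2/\nu},\quad
\|z\cdot\nabla\|_\nu^2=\frac{|z|^2}\nu,\quad
\|\tau_z-1+z\cdot\nabla\|_\nu^2=e^{|z|^2/\nu}-1-\frac{|z|^2}\nu .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\mu$ be a probability measure and let $\nu\ge1$.
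\begin{enumerate}
\item[(a)] If $f=\varphi_{k\nu}*\mu$ and $l\le k$, then $\|Q_1\cdots Q_lf/f\|_{L^2(f)}\le\prod_i\|Q_i\|_\nu$.
\item[(b)] If $f=\varphi_\nu*\mu$, $c\in\R^{\cK}$ and $S=\sum_gc_gD_gf/f$, then for $q\ge2$,
\[
\|S\|_{L^2(f)}^2\le|c|^2(e^{1/\nu}-1)^k,\qquad\|S\|_{L^q(f)}\le C_{k,q}\,|c|\,\nu^{-k/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A vector $X$ with density $f$ is the sum of independent $N(0,\nu I)$ vectors $G_1,\dots,G_l$ and an independent remainder. Operators commute with convolution, so $(Q_1\cdots Q_lf/f)(X)$ is the conditional expectation of $\prod_i(Q_i\varphi_\nu/\varphi_\nu)(G_i)$ given $X$. Now use Jensen's inequality and independence.

(b) In the same way, $S$ is a conditional expectation of $\sum_gc_g\prod_{j\in g}\zeta_j$, where $\zeta_j=\exp(G_{1,j}/\nu-1/(2\nu))-1$. The $\zeta_j$ are independent and centered, with variance $e^{1/\nu}-1$ and $\|\zeta_j\|_q\le C_q\nu^{-1/2}$. Orthogonality gives the first bound. Applying (I1) to one variable at a time bounds the squared $L^q$ norm by $|c|^2\big((q-1)\|\zeta_1\|_q^2\big)^k$, which gives the second.
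\end{proof}

\subsection{The likelihood ratio of a single edge}

For the rest of Section~\ref{sec:3} take $\kappa=\delta/(1-2\eps)$ and put $\sigma=\kappa\Delta^{-k/2}$. Our edges will lie in a fixed subset of $V$. The other vertices carry only independent noise with a known law, so we omit them from $X$ and $\Sigma_t$.

\begin{definition}
A weight $t$ is \emph{regular} if its support has vertex degrees at most $\Delta$ and pair degrees at most $\eps\Delta$, every diagonal entry of $\Sigma_t$ is at least $(1-7\eps)\Delta$, and $\Sigma_t\succeq(\Delta/4)I$.
\end{definition}

\begin{lemma}\label{lem:score}
If $t$ is regular and $h\in\cK$, then $\|\Delta^{k/2}D_hf_t/f_t-M_h\|_{L^2(f_t)}=o(1)$.
\end{lemma}

\begin{proof}
Write $f=f_t$ and $\Sigma=\Sigma_t$. Differentiating $e^{\Psi_t}$ once in each $y_j$ with $j\in h$ gives
\begin{equation}\label{eq:faa}
\Big(\prod_{j\in h}x_j\Big)f=\sum_{\{A_1,\dots,A_l\}}Q_{A_1}\cdots Q_{A_l}f .
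\end{equation}
The sum is over all partitions of $h$, and $Q_A$ is the operator corresponding to multiplication by $\big(\prod_{j\in A}\partial/\partial y_j\big)\Psi_t$. Take $\nu=(1-\kappa)\Delta/(4k)$, so that Lemma~\ref{lem:smooth}(a) applies.

For $|A|\ge2$ we have $Q_A=\kappa\sum_{g\supseteq A}t_g\tau_{\one_g}$, plus the constant $(1-\kappa)\Sigma_{ij}$ if $A=\{i,j\}$. The bound on pair degrees gives $\|Q_A\|_\nu=O(\eps\Delta)=o(\Delta^{|A|/2})$. For a singleton,
\[
Q_{\{j\}}-\Delta D_j=-(\Sigma e_j-\Delta e_j)\cdot\nabla-\Delta(D_j+\partial_j)
+\kappa\sum_{g\ni j}t_g(\tau_{\one_g}-1+\one_g\cdot\nabla).
\]
By~\eqref{eq:norms}, the last two terms have norm $O(1)$. The off-diagonal entries in column $j$ of $\Sigma$ lie in $[0,\eps\Delta]$ and sum to at most $(k-1)\Delta$, and $|\Sigma_{jj}-\Delta|\le7\eps\Delta$. Hence $|\Sigma e_j-\Delta e_j|^2=O(\eps\Delta^2)$, and so
\[
\|Q_{\{j\}}-\Delta D_j\|_\nu=o(\sqrt\Delta),\qquad\|\Delta D_j\|_\nu=O(\sqrt\Delta).
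\]
Substitute $Q_{\{j\}}=\Delta D_j+(Q_{\{j\}}-\Delta D_j)$ in~\eqref{eq:faa}, expand, and divide by $f$. By Lemma~\ref{lem:smooth}(a), every term other than $\Delta^kD_hf/f$ has $L^2(f)$ norm $o(\Delta^{k/2})$.
\end{proof}

It follows that changes of single edges behave like orthogonal shifts of a Gaussian mean.

\begin{lemma}\label{lem:llr}
Fix $d>0$ and a sign $\pm$. Let $\mathcal I\subseteq\cK$ have at least $p^{d-o(1)}$ members. For each $h\in\mathcal I$, let $c^h$ be a trade with $|c^h-e_h|\le\eps$ such that the segment from $t$ to $t\pm c^h$ consists of regular weights. Suppose that $s=\sigma\sqrt n$ has order $\sqrt{\log p}$. Let $\Lambda_h$ be the log-likelihood ratio of $f_{t\pm c^h}$ to $f_t$, evaluated on $n$ samples from $f_t$. Then, with probability $1-o(1)$,
\[
\max_{h\in\mathcal I}\Lambda_h\ge s\sqrt{2d\log p}-\frac{s^2}2-o(\log p).
\]
\end{lemma}

\begin{proof}
Fix an even integer $q$ that is large in terms of $k$ and $\alpha$. Put $f=f_t$ and $R_h=q\big((f_{t\pm c^h}/f)^{1/q}-1\big)$. Expectations are taken under $f$. Lemma~\ref{lem:smooth}(b) and~\eqref{eq:root} give $\|R_h\|_{L^q(f)}=O(\sigma)$.

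\emph{Step 1: the first two moments.} Let $f_r$ and $S_r$ be the density and score along the segment for $h$. Apply Lemma~\ref{lem:score} to $e_h$ and Lemma~\ref{lem:smooth}(b) to $c^h-e_h$. This gives $\|S_r\mp\sigma M_h\|_{L^2(f_r)}=o(\sigma)$. By Cauchy--Schwarz, Lemma~\ref{lem:mom} and~\eqref{eq:root}, with norms in $L^2(dx)$,
\[
\big\|M_h(\sqrt{f_r}-\sqrt f)\big\|^2\le\big\|M_h^2(\sqrt{f_r}-\sqrt f)\big\|\,\big\|\sqrt{f_r}-\sqrt f\big\|=O(\sigma).
\]
Since $2(\sqrt{f_1}-\sqrt f)=\int_0^1S_r\sqrt{f_r}\,dr$, we conclude that $2(\sqrt{f_1/f}-1)=\pm\sigma M_h+o(\sigma)$ in $L^2(f)$. The left side equals $2\big((1+R_h/q)^{q/2}-1\big)$, which is $R_h+O(\sigma^2)$ in $L^2(f)$. Lemma~\ref{lem:mom} and regularity now give
\[
\E R_h^2=(1+o(1))\sigma^2,\qquad\E R_hR_{h'}=o(\sigma^2)\quad(h\ne h').
\]
Expanding $\E(1+R_h/q)^q=1$ gives $\E R_h=-\big(\frac{q-1}{2q}+o(1)\big)\sigma^2$.

\emph{Step 2: expanding the logarithm.} Let $R_{h,i}$ be the value of $R_h$ at the $i$-th sample. The probability that some $|R_{h,i}|$ exceeds $\sqrt\sigma$ is $O(p^kn\sigma^{q/2})$. By (I1), the sum $\sum_i(R_{h,i}^2-\E R_h^2)$ has $L^{q/2}$ norm $O(\sqrt n\sigma^2)=O(s\sigma)$. So the probability that one of these sums exceeds $1$ in absolute value is $O(p^k(s\sigma)^{q/2})$. Both probabilities are $o(1)$, because $\sigma=p^{-k\alpha/2+o(1)}$ and $q$ is large. Outside these events, uniformly in $h$,
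\[
\Lambda_h=\sum_iq\log\Big(1+\frac{R_{h,i}}q\Big)=\sum_iR_{h,i}-\frac{1+o(1)}{2q}\sum_iR_{h,i}^2=\Xi_h-\frac{s^2}2+o(\log p),
\]
where $\Xi_h=\sum_i(R_{h,i}-\E R_h)$.

\emph{Step 3: the maximum.} Let $\Gamma$ be a centered Gaussian vector with the covariance of $\Xi$. By Step 1, this covariance differs from $s^2I$ by $o(s^2)$ in each entry. So (I4) and Chebyshev's inequality give $\max_h\Gamma_h\ge s\sqrt{2d\log p}-o(\log p)$ with probability $1-o(1)$.

We transfer this to $\Xi$ by Lindeberg's method for maxima~\cite{Cha,CCK}. The function $\Phi(z)=\eps\log\sum_he^{z_h/\eps}$ lies between $\max_hz_h$ and $\max_hz_h+k$. Let $\psi$ be any translate of a fixed smooth step function. The absolute values of the third partial derivatives of $\psi\circ\Phi$ sum to $O(\log^2p)$. Replace the $n$ summands of $\Xi$, one at a time, by centered Gaussian vectors with the same covariance. For both kinds of summand, every coordinate has $L^q$ norm $O(\sigma)$, so the supremum norm has third moment $O(p^{3k/q}\sigma^3)$. Taylor's formula gives
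\[
|\E\psi(\Phi(\Xi))-\E\psi(\Phi(\Gamma))|=O\big(np^{3k/q}\sigma^3\log^2p\big)=O\big(\sigma p^{3k/q}\log^3p\big)=o(1).
\]
Hence the lower bound on $\max_h\Gamma_h$ also holds for $\max_h\Xi_h$, up to an additive constant.
\end{proof}

\subsection{Inserting and deleting edges one at a time}

The trade~\eqref{eq:oct} changes several edges at once, which would lose a constant factor. Lemma~\ref{lem:llr} needs trades that are concentrated on one edge. We obtain them by spreading the correction over many background edges.

\begin{lemma}\label{lem:family}
For large $p$ there are a family $\cJ\subseteq\cK$, trades $(c^h)_{h\in\cJ}$ with $|c^h-e_h|\le\eps$, vectors $t(\omega)=t(0)+\sum_h\omega_hc^h$ for $\omega\in\{0,1\}^{\cJ}$, a set $\Omega\subseteq\{0,1\}^{\cJ}$ and a number $\rho\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] The vectors $t(\omega)$ with $\omega\in\Omega$ are weights, and they define models in $\cP_0$ with distinct edge sets. If $\omega,\omega'\in\Omega$ differ in one entry, then the segment from $t(\omega)$ to $t(\omega')$ consists of regular weights.
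\item[(b)] Let $\omega$ have independent Bernoulli$(\rho)$ entries. With probability $1-o(1)$, it has at least $p^{a-o(1)}$ ones and $p^{b-o(1)}$ zeros, and $\Omega$ contains $\omega$ and every vector differing from it in one entry.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the background edges.} Put
\[
w=\min\big\{p,\ \lfloor(\eps^4\Delta)^{1/(k-2)}\rfloor\big\},\qquad
\pi=\frac{(1-4\eps)\Delta}{\binom{w-1}{k-1}},\qquad\ell=\frac k{w-k+1}.
\]
Then $w$ grows like a positive power of $p$, and $\ell/\pi=O(w^{k-2}/\Delta)=O(\eps^4)$. Also $\pi\le1-4\eps$. For $w=p$ this is our assumption on $\Delta$, and otherwise $\binom{w-1}{k-1}$ has order $w\eps^4\Delta\gg\Delta$.

Take $\lfloor p/w\rfloor$ disjoint groups of $w$ vertices and omit the other vertices. Let $\cK'$ be the family of $k$-sets contained in a single group. Then $|\cK'|=p^{b+o(1)}$ and $\pi|\cK'|=p^{a+o(1)}$.

Let $U\subseteq\R^{\cK'}$ be spanned by the indicator vectors of the families $\{g:g\supseteq T\}$ with $|T|<k$. A vector orthogonal to $U$, extended by zero to $\cK$, is a trade. The sets $T$ of size $k-1$ already span $U$, so $\dim U\le\ell|\cK'|$. Let $u_g$ be the orthogonal projection of $e_g$ onto $U$. Then $\sum_{g\in\cK'}u_gu_g^T$ is the identity on $U$. By symmetry all $u_g$ have the same length, so $|u_g|^2\le\ell$.

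Put each member of $\cK'$ into a family $\cF$ independently with probability $\pi$. By (I2) and Chernoff bounds, we can fix $\cF$ so that:
\begin{itemize}
\item $N=\sum_{g\in\cF}u_gu_g^T\succeq(\pi/2)I$ on $U$;
\item vertex degrees in $\cF$ lie in $[(1-5\eps)\Delta,(1-3\eps)\Delta]$;
\item pair degrees in $\cF$, whose means are $O(\Delta/w)$, are at most $\eps\Delta/3$;
\item the complement $\cJ=\cK'\setminus\cF$ has at least $2\eps|\cK'|$ members.
\end{itemize}

\emph{Step 2: the trades.} For $g\in\cF$ and $h\in\cJ$ define
\[
\beta_{gh}=u_g^TN^{-1}u_h,\qquad c^h=e_h-\sum_{g\in\cF}\beta_{gh}e_g .
\]
The projection of $c^h$ onto $U$ is $u_h-NN^{-1}u_h=0$, so $c^h$ is a trade. Moreover,
\begin{equation}\label{eq:beta}
|\beta_{gh}|\le\frac{2\ell}\pi,\qquad
\sum_{g\in\cF}\beta_{gh}^2=u_h^TN^{-1}u_h\le\frac{2\ell}\pi,\qquad
\sum_{h\in\cJ}\beta_{gh}^2\le|N^{-1}u_g|^2\le\frac{4\ell}{\pi^2}.
\end{equation}
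In particular, $|c^h-e_h|=O(\eps^2)$, which is at most $\eps$ for large $p$.

\emph{Step 3: the weights.} Let $\rho=\eps\pi$. Define $t(\omega)$ to be zero outside $\cK'$, with
\[
t_h(\omega)=\omega_h\quad(h\in\cJ),\qquad
t_g(\omega)=1-\eps-\sum_{h\in\cJ}(\omega_h-\rho)\beta_{gh}\quad(g\in\cF).
\]
Changing $\omega_h$ from $0$ to $1$ adds $c^h$, as required. Let $\Omega$ consist of those $\omega$ for which $t_g(\omega)\in[1-2\eps,1]$ for all $g\in\cF$, and for which the support $\cF\cup\{h:\omega_h=1\}$ has vertex degrees at most $\Delta$ and pair degrees at most $\eps\Delta$.

To prove (a), let $\omega\in\Omega$. Every face has cumulant at least $\kappa(1-2\eps)=\delta$, so the model lies in $\cP_0$, and its edge set determines $\omega$. Every variance is at least $(1-2\eps)(1-5\eps)\Delta\ge(1-7\eps)\Delta$. Next, counting the $k$-sets through a vertex and through a pair gives
\begin{equation}\label{eq:complete}
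\sum_{g\in\cK'}\one_g\one_g^T\succeq\binom{w-2}{k-1}I .
\end{equation}
For any $x$, the vector $y=(\one_g\cdot x)_{g\in\cK'}$ lies in $U$, so $y_g=u_g\cdot y$. Therefore
\[
x^T\Sigma_{t(\omega)}x\ge(1-2\eps)\,y^TNy\ge(1-2\eps)\frac\pi2\binom{w-2}{k-1}|x|^2\ge\frac\Delta4|x|^2 .
\]
Thus $t(\omega)$ is regular. Along the segment between two neighbors in $\Omega$, the covariance is constant and the support is contained in that of one endpoint. So the whole segment is regular.

To prove (b), let $\omega$ be random. By~\eqref{eq:beta}, the sum $\sum_h(\omega_h-\rho)\beta_{gh}$ has terms of size $O(\eps^4)$ and variance at most $4\rho\ell/\pi^2=O(\eps^5)$. By Bernstein's inequality, its absolute value exceeds $\eps/2$ with probability at most $2\exp(-c_0\log^3p)$ for some constant $c_0>0$. This allows a union bound over $g\in\cF$.

By Chernoff bounds, with probability $1-o(1)$ the family $\{h:\omega_h=1\}$ has vertex degrees at most $2\eps\Delta$ and pair degrees at most $\eps\Delta/3$. Changing one entry of $\omega$ moves each degree by at most $1$, and each $t_g$ with $g\in\cF$ by $O(\eps^4)$. So $\omega$ and all its neighbors lie in $\Omega$. Finally, with probability $1-o(1)$ there are at least $\rho|\cJ|/2\ge\eps^2\pi|\cK'|$ ones and at least $|\cJ|/2\ge\eps|\cK'|$ zeros.
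\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
An estimator may ignore samples, so we can take $n=\lfloor(1-\gamma)n_*\rfloor$. Then
\begin{equation}\label{eq:s}
s=\sigma\sqrt n=\big(\sqrt{1-\gamma}+o(1)\big)\big(\sqrt{2a\log p}+\sqrt{2b\log p}\big).
\end{equation}
Use the models of Lemma~\ref{lem:family}, and let $\Pi$ be the Bernoulli$(\rho)$ product law conditioned on $\Omega$. The average success probability of any estimator under $\Pi$ is at most $\int\max_{\omega\in\Omega}\Pi(\omega)f_{t(\omega)}^{\otimes n}$. This is at most the probability that the true $\omega$ maximizes the posterior, so it suffices to show that this probability is $o(1)$.

With probability $1-o(1)$ under $\Pi$, the vector $\omega$ has the properties in Lemma~\ref{lem:family}(b). Fix such an $\omega$, and let $\Lambda_h$ be the log-likelihood ratio for changing its entry $h$. If $\omega$ maximizes the posterior, then
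\[
\max_{h:\,\omega_h=0}\Lambda_h\le\log\frac{1-\rho}\rho
\qquad\text{and}\qquad
\max_{h:\,\omega_h=1}\Lambda_h\le-\log\frac{1-\rho}\rho .
\]
So the two maxima have sum at most $0$.

Now apply Lemma~\ref{lem:llr} to the zeros of $\omega$ with $d=b$ and sign $+$, and to the ones with $d=a$ and sign $-$. With probability $1-o(1)$, the sum of the maxima is at least
\[
s\big(\sqrt{2a\log p}+\sqrt{2b\log p}-s\big)-o(\log p).
\]
By~\eqref{eq:s}, this is positive for large $p$. Hence the true $\omega$ maximizes the posterior with probability $o(1)$.
\end{proof}

\section{An Explicit Example}\label{sec:4}

We now let $k$ grow. The following pair of models has no unknown continuous parameters.

\begin{theorem}\label{thm:example}
Let $k\ge3$, $p=2k$ and $\Delta=\binom{2k-1}{k-1}$. There are two models in $\cP(p,k,\Delta,1/2)$ with different edge sets such that:
\begin{enumerate}
\item[(a)] all edges have $k$ vertices, all nonzero coefficients equal $1$, and all sources have the same law, which does not depend on $k$;
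\item[(b)] their marginals on any $k-1$ variables agree;
\item[(c)] the two error probabilities of any test based on $n\le(\Delta/32)^k$ samples sum to at least $3/4$.
\end{enumerate}
The least sample size with which every model in $\cP(p,k,\Delta,1/2)$ can be recovered with probability $2/3$ is $2^{p^2/2\pm O(p\log p)}$, and Algorithm~\ref{alg} attains this bound.
\end{theorem}

\begin{proof}
Call a $k$-set a \emph{transversal} if it meets each pair $\{2i-1,2i\}$ once. For a transversal $g$, let $c_g=1$ if $g$ has an even number of even vertices and $c_g=-1$ otherwise. Let $c_g=0$ for all other $k$-sets. A set $T$ with $|T|<k$ misses some pair, and exchanging the two vertices of that pair reverses the sign of every transversal containing $T$. So $c$ is a trade. It is the classical one from~\cite{GJ}, and for $k=3$ it is~\eqref{eq:oct}.

Use Section~\ref{sec:trades} with $\kappa=1/2$. Let $t$ be the indicator vector of $\{g:c_g\ne1\}$, so that $t+c$ is the indicator vector of $\{g:c_g\ne-1\}$. The two models lie in the class and satisfy (a), with source law $Z(1)$. Lemma~\ref{lem:path} gives (b).

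The covariance matrix is constant along the segment, and at the midpoint all weights are at least $1/2$. As in~\eqref{eq:complete}, it is therefore at least $\frac12\binom{2k-2}{k-1}I\succeq(\Delta/4)I$. So Lemma~\ref{lem:smooth}(b) applies with $\nu=\Delta/8\ge1$, and
\[
\|S_r\|_{L^2(f_r)}^2\le\tfrac14\,2^k(e^{1/\nu}-1)^k\le\tfrac14(32/\Delta)^k .
\]
By~\eqref{eq:root}, $\int(\sqrt{f_1}-\sqrt{f_0})^2\le(32/\Delta)^k/16$. This squared Hellinger distance is subadditive over independent samples, and its square root bounds total variation. For $n\le(\Delta/32)^k$ the total variation distance is thus at most $1/4$, which proves (c). Since $\log_2\Delta=p-O(\log p)$, the lower bound on the sample size follows.

For the upper bound, run Algorithm~\ref{alg} with all thresholds equal to $1/4$. Lemma~\ref{lem:mom} gives $\|M_A\|_2\le k^{O(|A|)}$ for $|A|\le k$. Formula~\eqref{eq:cum} has at most $k^k$ terms, with coefficients at most $k!$. So if every $|\widehat m_A-m_A|$ is at most $x\le1$, then every $|\widehat C_T-C_T|$ is at most $k^{O(k)}\Delta^{k/2}x$. By Chebyshev's inequality and a union bound over at most $4^k$ sets, $k^{O(k)}\Delta^k$ samples make all cumulant errors smaller than $1/4$ with probability $2/3$.
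\end{proof}

These graphs have $m\le2^p$ hidden variables, so the lower bound is at least $m^{(1/2-o(1))\log_2m}$. No method can therefore learn multidirected edges from a number of samples polynomial in $p$, $m$ and $1/\delta$, although that many suffice for the bidirected edges.

\section{Further Discussion}\label{sec:5}

We have shown that the cumulant tests of MBANG, run level by level with suitable thresholds, use asymptotically the fewest samples possible over $\cP_0$. All models in Lemma~\ref{lem:family} differ by trades. So the lower bound holds even if every $(k-1)$-dimensional marginal, and hence every cumulant of order below $k$, is supplied exactly. It also does not rely on the coefficients being exactly $1$. For fixed $p$ and $n$, the law of the sample is continuous in total variation as a function of the coefficients, so an estimator that fails on one of our models also fails on a neighborhood of it. The bound is a worst-case statement, and particular graphs may be much easier.

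Two questions remain. First, without the bound on pair degrees, Theorem~\ref{thm:main} determines the sample size only up to a factor depending on $k$. This matters only for $\alpha\le k-2$, where strongly correlated pairs can inflate the variance of $\widehat C_T$. Second, our lower bounds apply to the whole learning problem, but our upper bounds take the residuals $X=Y-BY$ as given. We have not addressed the other half of the question in~\cite{LRW}, which concerns the sample size of BANG itself.

\end{document}
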